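# Learning DNF formulas from jump processes with unknown intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** DNF formulas are learnable in polynomial time from a labelled simple random walk on the Boolean cube. For general dynamics with interacting coordinates, the best published bound known to us is the $n^{O(\log n)}$ of exhaustive search. We study processes about which only one thing is known: every coordinate flips with intensity between a constant $\delta>0$ and $1$. The intensities may depend on the whole past and may be chosen by an adversary. We prove that polynomial-size DNF formulas can be learned from such data in time $n^{O(\log\log n)}$, with a DNF hypothesis. For every fixed $\delta<1$, the order of the exponent is optimal for statistical query algorithms, whatever hypotheses they use. We also show that a polynomial-time algorithm of any kind would make learning juntas from uniform examples fixed-parameter tractable.

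## 1. Introduction

Labelled data often come from a system that changes one feature at a time, such as a regulatory network or a population of interacting agents. Learning from dependent examples of this kind was formalized by Aldous and Vazirani (1995) and Bartlett et al. (2002). The dependence can help. Bshouty et al. (2005) learned DNF formulas in polynomial time from the simple random walk on $\{0,1\}^n$, and Jackson and Wimmer (2014) extended this to other walks with a product structure. For independent uniform examples, the classical bound is $n^{O(\log n)}$ (Verbeurgt, 1990).

These random walk algorithms use Fourier analysis, which ties them to independent coordinates (see the discussion in Alman et al., 2025). Kanade and Mossel (2015) asked whether uniform-distribution learning theory extends to correlated features. They proposed learning from a labelled Markov chain and solved this problem for juntas. For DNF formulas and general interacting dynamics, we know of no published improvement on $n^{O(\log n)}$. Awasthi et al. (2013) identify the same bound as the main obstacle for locally smooth distributions, even when local queries are allowed. Running times $n^{O(\log\log n)}$ appear in their work, in Mansour (1995) and, for properly learning decision trees, in Blanc et al. (2022). All three results need queries and the uniform distribution.

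We solve the problem for all jump processes with intensities in $[\delta,1]$. We do not assume reversibility, stationarity, mixing, sparse interactions or the Markov property. The learner is passive and never estimates the intensities. For fixed $\delta$, it learns an $s$-term formula with error $\varepsilon$ in time
$$n\log n\cdot(s/\varepsilon)^{O(\log\log(s/\varepsilon))},$$
and it returns a formula with $O(s\log(1/\varepsilon))$ terms. We complement this with two lower bounds. They show that an arbitrarily small constant uncertainty about the intensities is an obstacle to polynomial time.

The procedure grows conjunctions by adding sets of literals that switch the label off within a short time window. These sets are minimal sensitive blocks in the sense of Nisan (1991). Short patterns of updates were used to learn graphical models by Bresler et al. (2018) and Gaitonde et al. (2025). In our setting the window must be long enough for a pattern to be seen, so about $n/\mathrm{polylog}(n)$ other coordinates move in it, and they may react to the pattern. We control them with two supermartingale arguments. One of these uses a time-dependent version of the decision tree behind the switching lemma (Håstad, 1986). The lower bounds hide the target behind a second formula, as in Angluin and Kharitonov (1995). Here the second formula is switched by the intensities.

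Section 2 defines the processes. Section 3 describes the procedure and states the results. Section 4 concerns implementation, and Section 5 lists remaining questions. All proofs are in the appendices.

## 2. Jump processes with bounded intensities

We consider a process $X_t\in\{0,1\}^n$ adapted to a filtration $(\mathcal F_t)$. Each coordinate has a Poisson clock of rate one, and each ring carries a uniform mark from $[0,1]$. Clocks and marks are independent, and the marked rings after time $t$ are independent of $\mathcal F_t$.

Coordinate $i$ changes only when its clock rings. At a ring at time $t$, it flips if and only if the mark is at most $\lambda_i(t)$. The intensities $\lambda_i$ are arbitrary predictable processes satisfying
$$\delta\le\lambda_i(t)\le1 .$$
The initial state is arbitrary. We call the law of such a process **$\delta$-bounded**. A mixture of $\delta$-bounded laws is $\delta$-bounded, because the mixing variable can be included in $\mathcal F_0$.

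After rescaling time, this class contains every binary continuous time Bayesian network (Nodelman et al., 2002) whose smallest and largest intensities have ratio at least $\delta$. It contains the Glauber dynamics of every distribution whose single-site conditional probabilities are at least $\delta$. It also covers discrete walks that, given the past, flip coordinate $i$ with probability in $[\delta/n,1/n]$. For these, the learner places the steps at the times of an independent Poisson process of rate $n$.

Let $f$ be an unknown DNF formula with at most $s$ terms. An **episode** is a labelled path $(X_t,f(X_t))_{0\le t\le1}$. We observe $N$ episodes and assume that the conditional law $P_j$ of the $j$-th one, given the earlier ones, is $\delta$-bounded. The error of a hypothesis $H$ is
$$\operatorname{err}(H)=P\big(H(X_1)\ne f(X_1)\big),\qquad P=\frac1N\sum_{j=1}^NP_j. \tag{1}$$
For independent, identically distributed episodes, this is the usual error on a fresh example. The episodes may also be consecutive pieces of one trajectory. Then (1) is the average error under the laws of the state one unit of time ahead.

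For episodes with a common law $P$, we also consider **statistical query algorithms** (Kearns, 1998). Such an algorithm chooses functions of an episode with values in $[-1,1]$. It receives their expectations up to an adversarial additive error, called the tolerance.

## 3. Learning procedure for DNF formulas

We identify a conjunction with its set of literals, in which no variable occurs twice. We write $x\models S$ if $x$ satisfies $S$. The procedure has parameters $\Lambda,h,\rho,\gamma,\eta$, whose values are given in Section 3.1. A **grid point** is a multiple of $h$ in $[1/2,1-h]$.

For a conjunction $S$ and grid points $u\le v$, define the event
$$A(S,u,v)=\{X_t\models S\text{ and }f(X_t)=0\text{ for all }t\in[u,v]\}.$$
Let $D(v)$ be the set of literals that switch the label off in $(v,v+h]$. Thus $\ell\in D(v)$ if, at some jump in this interval, $\ell$ turns from true to false and the label turns from $1$ to $0$.

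**Example.** Let $f=(x_1\wedge x_2)\vee(x_3\wedge x_4)$ and $X_v=(0,0,0,0)$. Suppose that coordinates $1,2,1,1,2,2$ flip in this order during $(v,v+h]$. The successive labels are $0,1,0,1,0,1$, so $D(v)=\{x_1,x_2\}$.

Let $\hat P$ denote empirical frequencies over the episodes. The procedure has three steps.

1. **Growing.** Start with the list $\mathcal L=\{\emptyset\}$. Let $S\in\mathcal L$, and let $B$ be a nonempty set, disjoint from $S$, such that $S\cup B$ is a conjunction of at most $\Lambda$ literals. Add $S\cup B$ to $\mathcal L$ if, for some grid points $u\le v$, the event $A=A(S,u,v)$ satisfies
$$\hat P(A)\ge\gamma,\qquad \hat P(A,\ D(v)=B)\ge\rho^{|B|}\hat P(A). \tag{2}$$
Continue until nothing can be added.
2. **Pruning.** Keep those $S\in\mathcal L$ for which $\hat P(X_1\models S,\ f(X_1)=0)\le2\eta$.
3. **Covering.** Start with $H\equiv0$. In each of $r=\lceil s\log(4/\varepsilon)\rceil$ rounds, add to $H$ the kept conjunction that makes $\hat P(f(X_1)=1,\ H(X_1)=0)$ smallest. If nothing was kept, return $H\equiv0$.

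The last two steps are a standard greedy cover, as in Verbeurgt (1990). The first step replaces the enumeration of all short conjunctions. Its threshold depends on $|B|$, so the list branches by a factor of only $\mathrm{poly}(\Lambda)$ per added literal.

### 3.1 Notations

Let $\varepsilon,\beta\in(0,1/2]$ and let $C_0$ be a sufficiently large absolute constant. We put
$$\Lambda=\lceil C_0\delta^{-1}\log(2s/\varepsilon)\rceil,$$
$$h=\Lambda^{-12},\quad\rho=\Lambda^{-45},\quad\gamma=\Lambda^{-20\Lambda},\quad\eta=e^{-\Lambda},\quad\theta=\Lambda^{-70\Lambda},\quad W=\Lambda^3 .$$
Numerical inequalities involving $\Lambda$ are understood to hold for $C_0$ large enough.

The width of a DNF formula is the largest number of literals in one of its terms. The point $x[S]$ is obtained from $x$ by setting the variables of $S$ so that $S$ is true. A $k$-junta is a Boolean function that depends on at most $k$ variables. Operations on jump times have unit cost.

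### 3.2 Main results

**Theorem 1.** *Let $\delta\in(0,1]$ and $N\ge\Lambda^{210\Lambda}\log(2n/\beta)$. With probability at least $1-\beta$, the procedure returns a DNF formula $H$ with at most $\lceil s\log(4/\varepsilon)\rceil$ terms and $\operatorname{err}(H)\le\varepsilon$. Its expected running time is $nN\Lambda^{O(\Lambda)}$. The same error is attained with $n\Lambda^{O(\Lambda)}$ statistical queries of tolerance $\Lambda^{-70\Lambda}$.*

**Corollary 2.** *Suppose that $X$ is a time-homogeneous, $\delta$-bounded Markov process with stationary law $\pi$, and let $N$ be as in Theorem 1. With probability at least $1-\beta$, the procedure attains $\pi(H\neq f)\le\varepsilon$ from $N$ independent stationary episodes. With the same probability, it attains $\pi(H\ne f)\le2\varepsilon$ from one trajectory of length $N(1+t_{\rm mix})$ with any initial state. Here $t_{\rm mix}$ is a given upper bound on the time needed to come within total variation distance $\varepsilon$ of $\pi$.*

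For fixed $\delta$ we have $\Lambda^{O(\Lambda)}=(s/\varepsilon)^{O(\log\log(s/\varepsilon))}$. This is $n^{O(\log\log n)}$ when $s$ and $1/\varepsilon$ are polynomial in $n$. For example, the first part of Corollary 2 applies to every bounded-degree Ising model with bounded couplings and fields, at every fixed temperature. The model need not be known.

The next result shows that the factor $\log\log n$ is necessary for statistical query algorithms.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every $\delta\in(0,1)$ and all $n\ge n_0(\delta)$. Suppose that an algorithm makes at most $n^{c\log\log n}$ statistical queries of tolerance at least $n^{-c\log\log n}$ and returns an arbitrary Boolean function. Then there are a DNF formula with at most $n$ terms, a $\delta$-bounded law with uniform $X_0$, and valid answers to the queries, for which its error exceeds $1/n$ with probability greater than $1/2$.*

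Theorems 1 and 3 together determine the statistical query complexity of the problem to be $n^{\Theta(\log\log n)}$. The condition $\delta<1$ matters: for $\delta=1$ and uniform $X_0$, the process is the simple random walk of Bshouty et al. (2005). For unrestricted algorithms we give a reduction.

**Theorem 4.** *Fix $\delta\in(0,1)$ and consider independent episodes from a $\delta$-bounded law with uniform $X_0$. Suppose that some algorithm runs in time $\mathrm{poly}(n,s,1/\varepsilon)$ and, for every such law and every target, returns a circuit with error at most $\varepsilon$ with probability at least $2/3$. Then $k$-juntas on $d$ variables can be learned from independent uniform examples in time $d^{O(1)}2^{2^{O(k)}}$, where the exponent of $d$ does not depend on $k$.*

In the best junta algorithms known to us, the exponent of $d$ is linear in $k$ (Mossel et al., 2004; Valiant, 2015).

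Theorem 1 rests on two facts. If a conjunction accepts many negative examples, then it also accepts negative stretches of the trajectory (Lemma 7). If it is part of a true term, then such a stretch is often followed by a window that reveals more literals of that term (Lemma 8). Both lower bounds follow from Lemma 9.

## 4. Details of implementation

An episode has at most $n$ jumps in expectation. For fixed $S,u,v$, one pass through the data determines $A(S,u,v)$ and $D(v)$ in every episode. Only observed sets $B$ can satisfy (2), and we count them by radix sorting. We prove below that $|\mathcal L|\le\Lambda^{70\Lambda}$. Since $r\le e^\Lambda$, all three steps take expected time $nN\Lambda^{O(\Lambda)}$.

With statistical queries, $\hat P$ denotes answers of tolerance $\theta$, and the candidates $B$ are found one literal at a time. Write $D(v)$ as a word in a fixed order of the literals. For a prefix, query the probability that $A(S,u,v)$ occurs and $D(v)$ begins with this prefix. Extend the prefix in all possible ways if the answer is at least $2\theta$, up to length $\Lambda$.

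Prefixes of equal length define disjoint events, so at most $1/\theta$ of each length are extended. Thus $O(n\Lambda/\theta)$ queries find every $B$ with $|B|\le\Lambda$ and $P(A(S,u,v),\,D(v)=B)\ge3\theta$. We test (2) on these candidates.

## 5. Discussion

Two-sided bounds on the flip intensities suffice to learn DNF formulas in almost polynomial time. For statistical query algorithms, they do not suffice for polynomial time. We have not optimized the constants, and the procedure is not meant for practical use in its present form.

The lower bounds have limits. Both use inverse polynomial accuracy and intensities that depend on the past. The instances in Theorem 3 are built from linear codes, and we do not claim that they resist algebraic methods. Theorem 4 covers all algorithms, but it is conditional and does not give a matching exponent. It remains to determine the complexity for constant $\varepsilon$, for unknown time-homogeneous Markov intensities, and for noisy labels.

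## Appendix A. Auxiliary results

In Lemmas 5–8, $P$ is any fixed $\delta$-bounded law.

**Lemma 5.** *A conjunction of $m$ literals is true at some time in $[1/2,1]$ with probability at most $e^{-\delta m/6}$.*

*Proof.* Condition on $\mathcal F_0$. An initially false literal stays false if its clock does not ring in $[0,1]$. An initially true literal is false throughout $[1/2,1]$ if its clock rings exactly once in $[0,1]$, before time $1/2$ and with mark at most $\delta$. These events concern different clocks, and each has probability at least $\delta/(2e)\ge\delta/6$. ∎

Let $g$ consist of the terms of $f$ with at most $W$ literals. Then $g\le f$, and Lemma 5 gives
$$P\big(f(X_t)\ne g(X_t)\text{ for some }t\in[1/2,1]\big)\le se^{-\delta W/6}\le e^{\Lambda-\Lambda^2}\le\theta. \tag{3}$$
We write $A^g$ and $D^g$ for $A$ and $D$ defined with $g$ in place of $f$.

Call a ring **forced** if its mark is at most $1/\Lambda$. A forced ring always causes a flip, since $1/\Lambda\le\delta$.

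A set $R$ of variables is **safe** for $(\varphi,x)$ if $\varphi(z)=0$ for all $z$ that agree with $x$ outside $R$. Subsets of a safe set are safe. The point $x$ is **$t$-stable** for $\varphi$ if a random set, containing each variable independently with probability $1-e^{-t}$, is safe with probability at least $1/2$. This is the law of the set of clocks that ring in an interval of length $t$. Stability does not depend on the intensities.

**Lemma 6.** *Let $\varphi$ be an $\mathcal F_u$-measurable DNF formula of width at most $W$. Suppose that $W\Lambda t\le1/2$ and $u+\Lambda t\le1$.*

*(a) If $\varphi(X_u)=1$, then $P(\varphi(X_{u+\Lambda t})=0\mid\mathcal F_u)\le W\Lambda t$.*

*(b) If $X_u$ is not $t$-stable for $\varphi$, then $P(\varphi(X_{u+\Lambda t})=1\mid\mathcal F_u)\ge1/4$.*

*Proof.* Condition on $\mathcal F_u$. A true term stays true unless one of its clocks rings, which gives (a).

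For (b), let $R$ be the set of variables with a forced ring in $(u,u+\Lambda t]$. It contains each variable independently with probability $1-e^{-t}$. For a term $C$, let $I_C$ be the set of variables whose literals in $C$ are false at $X_u$. The set $R$ is unsafe exactly when it contains some $I_C$.

Order the terms, and let $E_C$ be the event that $C$ is the first term with $I_C\subseteq R$. These events are disjoint, and their probabilities sum to more than $1/2$. We have $E_C=\{I_C\subseteq R\}\cap K_C$, where $K_C$ says that no earlier term $C'$ has $I_{C'}\setminus I_C\subseteq R$. The event $K_C$ depends only on clocks outside $I_C$, and it is preserved when variables are removed from $R$.

Let $E_C'$ be the event that each clock in $I_C$ rings exactly once, with a forced ring, and the other clocks of $C$ do not ring. On this event $C$ is true at time $u+\Lambda t$. By the two properties of $K_C$,
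$$P(E_C\cap E'_C)\ge t^{|I_C|}e^{-\Lambda t|C|}P(K_C)\ge e^{-1/2}(1-e^{-t})^{|I_C|}P(K_C)=e^{-1/2}P(E_C).$$
Summing over $C$ gives at least $e^{-1/2}/2>1/4$. ∎

**Lemma 7.** *Let $S$ be a conjunction with $|S|\le\Lambda$ and $P(X_1\models S,\ g(X_1)=0)>\eta$. Then there is $u$ such that $u$ and $u+\Lambda^{-8}$ are grid points and*
$$P\big(A^g(S,u,u+\Lambda^{-8})\big)\ge\Lambda^{-19\Lambda}.$$

*Proof.* Put $M=\Lambda^2$ and $t_j=1-\Lambda^{-4}+j\Lambda^{-6}$ for $0\le j\le M$, so that $t_M=1$. For a conjunction $U$, the function $g_U(x)=g(x[U])$ is a DNF formula of width at most $W$. Let $\mathcal G$ be the set of points that are $\Lambda^{-7}$-stable for $g_U$ for some $U\supseteq S$ with $|U|\le2\Lambda$. We first show that the process visits $\mathcal G$ with noticeable probability.

*Step 1: adapted conjunctions.* For each word $\omega\in\{1,\dots,W\}^\Lambda$, we define conjunctions $U_j$, starting with $U_{-1}=S$. At time $t_j$, where $0\le j<M$, suppose that $g(X_{t_j}[U_{j-1}])=1$ and $\omega$ has an unread letter. Read the next letter $l$, and take the $l$-th literal of the first term of $g$ satisfied by $X_{t_j}[U_{j-1}]$. If this literal exists and its variable is not in $U_{j-1}$, add its negation to obtain $U_j$. In every other case put $U_j=U_{j-1}$.

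For fixed $\omega$, the conjunction $U_j$ is $\mathcal F_{t_j}$-measurable and $|U_j|\le2\Lambda$. Let $Y_j=g(X_{t_{j+1}}[U_j])$, and define two events:

- $E_1(\omega)$: $\Lambda$ variables are added, and the clock of each rings between its addition and time $1$.
- $E_2(\omega)$: $\sum_{j<M}Y_j\le\Lambda$.

Suppose that $X_1\models S$ and $g(X_1)=0$. We claim that $E_1(\omega)\cup E_2(\omega)$ occurs for some $\omega$. Choose the letters successively while maintaining $X_1\models U_j$. Whenever a letter is read, the selected term has a literal that is false at $X_1$, and we let the letter point to it. Its variable is not in $U_{j-1}$, because $X_{t_j}[U_{j-1}]$ and $X_1$ agree on those variables. The literal is therefore true at $X_{t_j}$, and its clock rings in $(t_j,1]$.

If all letters are read, then $E_1(\omega)$ occurs. Otherwise $E_2(\omega)$ occurs, because every $j\le M-2$ with $Y_j=1$ causes a letter to be read. This proves the claim.

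*Step 2: probabilities for a fixed word.* Let $c_j$ count the added variables whose clocks have rung between their addition and $t_j$. Put $\Phi_j=(1-t_j)^{\Lambda-c_j}$, with $0^0=1$. After the possible addition at $t_j$, some number $p\le\Lambda-c_j$ of added variables still wait for a ring. They ring in $(t_j,t_{j+1}]$ independently, each with probability at most $t_{j+1}-t_j$. Hence
$$E[\Phi_{j+1}\mid\mathcal F_{t_j}]\le(1-t_{j+1})^{\Lambda-c_j-p}\big((t_{j+1}-t_j)+(1-t_{j+1})\big)^p\le\Phi_j .$$
It follows that $P(E_1(\omega))=E\Phi_M\le\Lambda^{-4\Lambda}$.

Lemma 6(b), applied to $g_{U_j}$ with $t=\Lambda^{-7}$, gives
$$E\big[\mathbb I(X_{t_j}\notin\mathcal G)\,2^{-Y_j}\mid\mathcal F_{t_j}\big]\le7/8 .$$
Iterating this bound and using Markov's inequality, we get
$$P\big(E_2(\omega),\ X_{t_j}\notin\mathcal G\text{ for all }j<M\big)\le2^\Lambda(7/8)^M .$$
A union bound over the $W^\Lambda$ words yields
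$$\eta<\Lambda^{-\Lambda}+(2\Lambda^3)^\Lambda(7/8)^{\Lambda^2}+\sum_{j<M}P(X_{t_j}\in\mathcal G).$$
The first two summands total at most $\eta/2$. Thus $P(X_{t_j}\in\mathcal G)\ge\eta/(2\Lambda^2)$ for some $j<M$.

*Step 3: a negative stretch.* Fix this $j$ and put $u=t_j+\Lambda^{-8}$. Condition on $\mathcal F_{t_j}$, and suppose that $x=X_{t_j}$ belongs to $\mathcal G$ with witness $U$. Require the following on $(t_j,t_j+\Lambda^{-7}]$:

- Each variable of $U$ whose literal is false at $x$ has exactly one ring, which is forced and precedes $u$. The other variables of $U$ have no ring.
- The set of variables outside $U$ whose clocks ring is safe for $(g_U,x)$.

These requirements concern disjoint sets of clocks. Their joint probability is at least
$$(\Lambda^{-9})^{2\Lambda}e^{-2\Lambda^{-6}}\cdot\tfrac12\ge\tfrac14\Lambda^{-18\Lambda}.$$
When they hold, $X_t\models U$ and $g(X_t)=g_U(X_t)=0$ throughout $[u,u+\Lambda^{-8}]$. Finally, $\eta\Lambda^{-18\Lambda}/(8\Lambda^2)\ge\Lambda^{-19\Lambda}$. ∎

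**Lemma 8.** *Let $T$ be a term of $f$ with $|T|\le\Lambda$, and let $S\subseteq T$. Suppose that $u$ satisfies the conclusion of Lemma 7. Then there are a grid point $v\ge u$ and a nonempty set $B\subseteq T\setminus S$ such that $A=A^g(S,u,v)$ satisfies*
$$P(A)\ge\Lambda^{-19\Lambda},\qquad P(A,\ D^g(v)=B)\ge2\rho^{|B|}P(A).$$

*Proof.* Define
$$\varphi_a(x)=\bigvee_{B\subseteq T,\ |B|\le a}g(x[B]),\qquad a(x)=\min\{a:\varphi_a(x)=1\}.$$
Each $\varphi_a$ is a DNF formula of width at most $W$. We have $a(x)\le\Lambda$, because $T$ is a term of $g$. Moreover, $a(x)\ge1$ exactly when $g(x)=0$. Call $x$ **ready** if $a(x)\ge1$ and $x$ is $h$-stable for $\varphi_{a(x)-1}$.

*Step 1: ready points occur.* Put $J=\Lambda^3$, $v_j=u+j\Lambda h$ and $A_j=A^g(S,u,v_j)$. The events $A_j$ decrease, and $v_J=u+\Lambda^{-8}$. Hence $P(A_j)\ge\Lambda^{-19\Lambda}$ for all $j\le J$. We claim that
$$P(X_{v_j}\text{ is ready}\mid A_j)\ge1/2\quad\text{for some }j<J. \tag{4}$$

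Suppose not, and let $m_j=E[a(X_{v_j})\mathbb I(A_j)]$. Condition on $\mathcal F_{v_j}$. By Lemma 6(a), $a(X_{v_{j+1}})$ exceeds $a(X_{v_j})$ with probability at most $\Lambda^{-8}$, and the increase is at most $\Lambda$. If $A_j$ occurs and $X_{v_j}$ is not ready, Lemma 6(b) shows that the value decreases with probability at least $1/4$. Therefore
$$m_{j+1}\le E[a(X_{v_{j+1}})\mathbb I(A_j)]\le m_j+\Big(\Lambda^{-7}-\frac18\Big)P(A_j)\le\Big(1-\frac1{16\Lambda}\Big)m_j .$$
This gives $P(A_J)\le m_J\le\Lambda e^{-\Lambda^2/16}<\Lambda^{-19\Lambda}$, a contradiction. Fix $j$ as in (4) and put $v=v_j$.

*Step 2: a ready point reveals a block.* Condition on $\mathcal F_v$, and suppose that $A_j$ occurs and $x=X_v$ is ready. Let $a=a(x)$. Choose $B=B(x)\subseteq T$ with $|B|=a$ and $g(x[B])=1$, and choose a term $C$ of $g$ satisfied by $x[B]$. By minimality, all literals of $B$ are false at $x$. In particular $B\cap S=\emptyset$.

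Number the variables of $B$ from $1$ to $a$, and require the following on $(v,v+h]$:

- The clocks of $B$ ring exactly $3a$ times. All these rings are forced, and their order is $1,2,\dots,a,\ 1,1,\ 2,2,\dots,a,a$.
- The set $R$ of the other variables whose clocks ring is safe for $(\varphi_{a-1},x)$ and contains no variable of $C$.

The requirements are independent, and their joint probability is at least
$$e^{-ah}\frac{(h/\Lambda)^{3a}}{(3a)!}\Big(\frac12-Wh\Big)\ge\frac18(3\Lambda^{14})^{-3a}\ge\Lambda^{-43a}.$$
Suppose that they hold. At every time in the window, $X_t=z[B']$, where $B'\subseteq B$ and $z$ agrees with $x$ outside $R$. If $B'\neq B$, then $g(X_t)\le\varphi_{a-1}(z)=0$. If $B'=B$, then $C$ is true and $g(X_t)=1$. The prescribed order of flips now gives $D^g(v)=B$.

*Step 3: choice of the block.* We have $\sum_{\emptyset\ne B\subseteq T}\Lambda^{-|B|}\le e-1<2$. By (4), some fixed $B$ satisfies
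$$P(X_v\text{ is ready},\ B(X_v)=B\mid A_j)\ge\Lambda^{-|B|}/4 .$$
Step 2 then gives $P(D^g(v)=B\mid A_j)\ge\Lambda^{-44|B|}/4\ge2\rho^{|B|}$. ∎

We now turn to the construction for the lower bounds. Fix $\delta\in(0,1)$ and an integer $w\ge w_0(\delta)$. Let $F$ be a function on a Boolean cube with values in $\{0,1,*\}$, depending on at most $w$ variables. Suppose that the Hamming distance between $F^{-1}(0)$ and $F^{-1}(1)$ exceeds $2\Delta$.

Let $\bar F(x)=1$ exactly when $x$ is within distance $\Delta$ of $F^{-1}(1)$. This function also depends on at most $w$ variables. On new variables $y$, let $G(y)$ be the disjunction of $w^32^w$ disjoint terms, each consisting of $w$ positive literals. The target is
$$f(x,y)=\bar F(x)\vee G(y),$$
which has a DNF representation with at most $(w^3+1)2^w$ terms.

Put $b=w^{-1/2}$. The process $(x_t,y_t)$ starts from the uniform distribution, and all intensities equal one, with a single exception. If $F(x_{1-b})\ne*$, then during $(1-b,1]$ the $y$-variables jump from $0$ to $1$ with intensity $\delta$. This law is $\delta$-bounded.

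The **ideal episode** has the same path, but its labels are
$$G(y_t)\vee\mathbb I(F(x_{1-b})=1).$$
It can be generated from one uniform example $(z,F(z))$, without any other knowledge of $F$. Indeed, put $x_{1-b}=z$ and run the simple random walk forward and backward from this time. Then generate $y$ and the labels using the value $F(z)$.

**Lemma 9.** *Let $\zeta=we^{-w^3/e}+2^ww^{-\Delta/2}$.*

*(a) The true and ideal episodes coincide with probability at least $1-\zeta$.*

*(b) There is a random pair $(\xi,y)$, independent of a uniform $z$, such that every hypothesis $H$ satisfies*
$$P\big(F(z)\ne*,\ H(z\oplus\xi,y)\ne F(z)\big)\le2(\operatorname{err}(H)+\zeta).$$
*The law of $(\xi,y)$ does not depend on $F$ and can be sampled in expected time polynomial in the number of variables.*

*Proof.* Let $y^\circ$ be the unperturbed walk with the same initial state and clocks as $y$. Divide $[0,1]$ into $w$ equal intervals. Along $y^\circ$, a given term of $G$ is true throughout a given interval with probability $2^{-w}/e$. The terms are independent. Thus $G(y_t^\circ)=1$ on all of $[0,1]$, except with probability at most $we^{-w^3/e}$.

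Except with probability at most $2^wb^\Delta$, at most $\Delta$ relevant variables of $F$ have a ring in $(1-b,1]$.

Exclude both exceptional events. If $F(x_{1-b})=*$, both labels always equal one. Otherwise both equal one up to time $1-b$, and afterwards $\bar F(x_t)=F(x_{1-b})$. This proves (a).

Given $F(x_{1-b})\ne*$, the vector $y_1$ is independent of the path of $x$ and has independent coordinates. Each equals one with probability
$$\frac12-\frac{1-\delta}{2(1+\delta)}\big(1-e^{-(1+\delta)b}\big)\le\frac12\Big(1-\frac{(1-\delta)b}{2}\Big).$$
Under this product law, $G=1$ has probability at most $w^3e^{-(1-\delta)\sqrt w/2}\le1/2$. Let $y$ have this law conditioned on $G(y)=0$. Put $z=x_{1-b}$ and $\xi=x_1\oplus z$, which are independent. When $F(z)\ne*$ and $G(y_1)=0$, the ideal label at time one is $F(z)$. Hence (b) follows from (a). ∎

## Appendix B. Proofs of main results

**Proof of Theorem 1.** Every event used by the procedure belongs to a fixed family, indexed by grid points and by at most $r+2$ conjunctions of at most $\Lambda$ literals. This family has at most $4\Lambda^{24}(2n+1)^{\Lambda(r+2)}$ members.

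For each member $E$, the quantity $N(\hat P(E)-P(E))$ is a sum of martingale differences bounded by one. Azuma's inequality bounds the probability of $|\hat P(E)-P(E)|>\theta$ by $2e^{-N\theta^2/2}$. Since $N\ge\theta^{-3}\log(2n/\beta)$, with probability at least $1-\beta$ we have
$$|\hat P(E)-P(E)|\le\theta\quad\text{for all these events}. \tag{5}$$
For statistical queries, (5) holds by definition. The law $P$ in (1) may be random, but each realization is $\delta$-bounded, so Lemmas 5–8 apply to it. We now assume (5).

*Size of the list.* If (2) holds, then $P(A)\ge\gamma/2$. Since $\rho^\Lambda\gamma\ge8\theta$, we also have
$$P(A,\ D(v)=B)\ge\rho^{|B|}P(A)-2\theta\ge\tfrac12\rho^{|B|}P(A).$$
These events are disjoint for different $B$. So for fixed $S,u,v$, at most $2\rho^{-a}$ sets of size $a$ are accepted. With empirical frequencies this bound holds even without (5), directly by (2).

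There are at most $\Lambda^{24}/2$ pairs of grid points. Thus each $S$ has at most $\Lambda^{69a}$ extensions by $a$ literals. An integer $m$ has at most $2^m$ ordered decompositions into positive integers, so
$$|\mathcal L|\le\sum_{m=0}^\Lambda2^m\Lambda^{69m}\le\Lambda^{70\Lambda}.$$
Together with Section 4, this proves the bounds on time and queries.

*Contents of the list.* Let $T$ be a term of $f$ with $|T|\le\Lambda$. Let $S_T$ be a largest subset of $T$ in $\mathcal L$. We claim that
$$P(X_1\models S_T,\ f(X_1)=0)\le\eta. \tag{6}$$
Suppose not. Since $g\le f$, Lemmas 7 and 8 apply and provide $u,v$ and a nonempty $B\subseteq T\setminus S_T$. Put $p=P(A^g(S_T,u,v))\ge\Lambda^{-19\Lambda}$ and $A=A(S_T,u,v)$. By (3) and (5),
$$\hat P(A)\ge p-2\theta\ge\gamma,$$
$$\hat P(A,\ D(v)=B)\ge2\rho^{|B|}p-2\theta\ge\rho^{|B|}(p+2\theta)\ge\rho^{|B|}\hat P(A).$$
Here we used $\rho^\Lambda p\ge\Lambda^{-64\Lambda}\ge4\theta$. The same bound gives $P(A,\,D(v)=B)\ge3\theta$, so the search in Section 4 also finds $B$. Hence $S_T\cup B\in\mathcal L$, contrary to the choice of $S_T$. This proves (6), and so $S_T$ survives pruning.

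*Error of the hypothesis.* By Lemma 5, the conjunctions $S_T$ cover all positive examples except for probability at most $e_*=se^{-\delta\Lambda/6}\le\varepsilon/4$. Let $e_j$ be the probability of a false negative after $j$ covering rounds. If $e_j>e_*$, adding a suitable $S_T$ would reduce it by at least $(e_j-e_*)/s$. By (5), the greedy choice is worse by at most $2\theta$. Therefore
$$(e_{j+1}-e_*)_+\le(1-1/s)(e_j-e_*)_++2\theta,$$
and $e_r\le e_*+e^{-r/s}+2s\theta\le3\varepsilon/4$.

Each kept conjunction produces a false positive with probability at most $2\eta+\theta\le3\eta$. Their total contribution is at most $3r\eta\le\varepsilon/4$. ∎

**Proof of Corollary 2.** For independent stationary episodes, the law of $X_1$ under $P$ is $\pi$. For one trajectory, leave a gap of length $t_{\rm mix}$ before each episode. By the Markov property, the law of $X_1$ under every $P_j$, and hence under $P$, is within total variation distance $\varepsilon$ of $\pi$. Apply Theorem 1 in both cases. ∎

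**Proof of Theorem 3.** Put $w=20\lfloor(\log_2n)/40\rfloor$ and $\tau=w^{-w/50}$. Then $1/\tau\ge n^{c\log\log n}$ for an absolute $c>0$ and large $n$. It is enough to treat $Q\le1/\tau$ queries of tolerance $\tau$.

*The family of targets.* A Hamming ball of radius $w/10$ in $\{0,1\}^w$ has at most $2^{0.47w}$ points. So for every subspace of dimension at most $w/2$, some point is at distance greater than $w/10$ from it. Adding such points successively gives a linear code of dimension $w/2$ and minimum distance greater than $w/10$. Let $\mathcal C$ be its dual, and let $a$ be a point at distance greater than $w/10$ from $\mathcal C$.

Define $F_0=0$ on $\mathcal C$, $F_0=1$ on $\mathcal C\oplus a$, and $F_0=*$ elsewhere. Each of the values $0$ and $1$ has probability $p=2^{-w/2}$ under the uniform distribution. Every level set is a union of cosets of $\mathcal C$. Hence the nonzero Fourier coefficients of its indicator, apart from the constant one, have degree greater than $w/10$.

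Let $q$ be a power of two with $w\le q<2w$, and fix $w$ points of the field $\mathbb F_q$. Following Nisan and Wigderson (1994), let $\mathcal J$ consist of the graphs, over these points, of all polynomials of degree at most $w/10$. These are at least $w^{w/10}$ subsets of a set of $wq$ variables. Each has size $w$, and any two share at most $w/10$ elements.

For $J\in\mathcal J$, apply the construction of Lemma 9 to $F_J(z)=F_0(z_J)$ with $\Delta=w/20$. For large $n$ it uses at most $n$ terms and at most $n$ variables, and we pad $x$ with irrelevant variables. We also have $\zeta\le\tau/4$.

*The queries.* We use the orthogonality argument of Blum et al. (1994). The expectation of a query on an ideal episode has the form $E\psi(z,F_J(z))$, where $|\psi|\le1$ and $\psi$ does not depend on $J$. By Lemma 9(a), it differs from the true expectation by at most $2\zeta\le\tau/2$.

Let $p_\sigma=P(F_0=\sigma)$, and define the reference value $\mu(\psi)=\sum_\sigma p_\sigma E\psi(z,\sigma)$. Then
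$$E\psi(z,F_J(z))-\mu(\psi)=\sum_{\sigma\in\{0,1,*\}}\big\langle\psi(\cdot,\sigma),\ \mathbb I(F_J=\sigma)-p_\sigma\big\rangle. \tag{7}$$
For fixed $\sigma$, the functions $\mathbb I(F_J=\sigma)-p_\sigma$ have disjoint Fourier supports and norms at most one. By the Bessel and Cauchy–Schwarz inequalities, the squares of (7) sum over $J$ to at most $9$. So (7) exceeds $\tau/2$ in absolute value for at most $36/\tau^2$ sets $J$. Call these sets exceptional for $\psi$. For every other $J$, the reference value is a valid answer.

*The hypothesis.* Fix the random bits of the algorithm and answer all its queries with reference values. Let $H$ be its output, and put
$$\psi_H(z,\sigma)=\mathbb I(\sigma\ne*)\,P_{\xi,y}\big(H(z\oplus\xi,y)\ne\sigma\big).$$
Then $\mu(\psi_H)=p$. If $H$ has error at most $1/n$ on the instance $J$, Lemma 9(b) gives $E\psi_H(z,F_J(z))\le2/n+2\zeta\le p/2$. Since $p>\tau$, such a $J$ is exceptional for $\psi_H$.

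Consider the oracle that returns the reference value whenever it is valid. Against it, the algorithm can succeed only if $J$ is exceptional for one of $Q+1$ functions. The fraction of such $J$ is at most
$$\frac{36(Q+1)}{\tau^2|\mathcal J|}\le72\,w^{3w/50-w/10}<\frac12 .$$
Averaging over the random bits completes the proof. ∎

**Proof of Theorem 4.** Let $(ns/\varepsilon)^c$ bound the running time of the assumed algorithm. It suffices to find one relevant variable of a nonconstant $k$-junta $\phi$ (Mossel et al., 2004). Indeed, one can then filter the examples by the values of the variables already found, and repeat on a nonconstant restriction. This costs a factor $2^{O(k)}$.

Let $K$ be a large constant depending on $c$ and $\delta$. Let $m$ be the smallest odd integer with $m\ge\max\{2^{Kk},(\log_2d)/k\}$, and put $w=mk$. For $z=(z^1,\dots,z^m)\in(\{0,1\}^d)^m$, define $F(z)=\sigma$ if all values $\phi(z^j)$ equal $\sigma$, and $F(z)=*$ otherwise. One uniform example of $F$ is obtained from $m$ examples of $\phi$.

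Apply the construction of Lemma 9 with $\Delta=(m-1)/2$, and set $\varepsilon=2^{-w}/100$. Since $d\le2^w$, we have $ns/\varepsilon\le2^{4w}$. Since $\log_2w\ge Kk$, for $K$ large enough we also have
$$\zeta\le we^{-w^3/e}+2^{w-Kw/8}\le\varepsilon\,2^{-4cw}.$$

Run the algorithm on ideal episodes. It reads at most $2^{4cw}$ of them, so by Lemma 9(a) its output $H$ has error at most $\varepsilon$ with probability at least $0.65$. Suppose that this happens. Sample $(\xi,y)$ and put $R(z)=H(z\oplus\xi,y)$. By Lemma 9(b) and Markov's inequality, with probability at least $4/5$,
$$P_z\big(F(z)\ne*,\ R(z)\ne F(z)\big)\le20\varepsilon=2^{-w}/5 .$$

Each of the events $F=0$ and $F=1$ has probability at least $2^{-w}$. Let $\nu_0$ and $\nu_1$ be the conditional densities of $z$ given these events, relative to the uniform law. Then
$$\sum_I\hat R(I)\big(\hat\nu_1(I)-\hat\nu_0(I)\big)=E[R\mid F=1]-E[R\mid F=0]\ge3/5 ,$$
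where hats now denote Fourier coefficients. At most $2^w$ of the differences are nonzero, each is at most $2$ in absolute value, and the one for $I=\emptyset$ vanishes. Hence some nonempty $I$ has $|\hat R(I)|\ge2^{-w-2}$ and $\hat\nu_1(I)\ne\hat\nu_0(I)$. The densities are proportional to $\prod_j\phi(z^j)$ and $\prod_j(1-\phi(z^j))$. So every nonempty part $I_j$ of $I$ in a copy $z^j$ satisfies $\hat\phi(I_j)\ne0$.

Given queries to a Boolean function, the algorithm of Kushilevitz and Mansour (1993) lists all its Fourier coefficients of absolute value at least $\alpha$. It succeeds with probability at least $0.99$, in time polynomial in $1/\alpha$ and the number of variables. Apply it to $R$ with $\alpha=2^{-w-2}$.

For every nonempty part of every listed set, estimate the corresponding coefficient of $\phi$ from fresh examples. Nonzero coefficients of a $k$-junta have absolute value at least $2^{-k}$, so they can be recognized with high probability. Every variable in a set with a nonzero coefficient is relevant.

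This finds and verifies a relevant variable with probability at least $1/3$, which repetition amplifies. The total time is $2^{O(w)}$. Since $w\le k2^{Kk}+\log_2d+2k$, it is $d^{O(1)}2^{2^{O(k)}}$. ∎
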